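\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\renewcommand{\S}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\Real}{\mathbb{R}}
\newtheorem{theorem}{Theorem}

\title{Telescoping value errors across time-scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In temporal difference (TD) learning, long backups accumulate sampling noise
and short backups inherit the errors of the current estimate. TD($\Delta$)
splits a value function into components and gives each its own backup length.
The main theorem of \citet{romoff} bounds the total error of these components
by a four-term expression. We observe that this expression is the output of
TD($\Delta$) itself on a problem with one state. Its derivation then takes one
triangle inequality and one shift of a summation index. The theorem cannot be
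proved exactly as printed, because it fails on a three-state example. We prove
the printed inequality under the two premises that the original proof uses. We
also prove a corrected version for every finite Markov decision process, and
show that neither of its two corrections can be dropped.
\end{abstract}

\section{Introduction}

Policy evaluation becomes harder as the discount factor approaches one.
\citet{romoff} address this by choosing discounts
$\gamma_0\le\dots\le\gamma_Z$ and learning the differences
$W_z=V_{\gamma_z}-V_{\gamma_{z-1}}$, each with its own backup length $k_z$.
Their Theorem~1 says that this method, TD($\Delta$), reproduces ordinary TD
when its parameters are matched across components. Their main result,
Theorem~4, bounds the error when the $k_z$ differ.

The original proof of that bound expands the error of each component, adds up
the variance and bias contributions separately, and rearranges the resulting
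double sum through a chain of six equalities. We avoid this computation by
writing the target of each component in two ways. As a linear form it has
nonnegative coefficients, so it carries bounds on its inputs to a bound on its
output. As a difference of two ordinary returns it can be summed over $z$ in one
line, which produces all four terms at once.

The printed theorem needs a correction. Its proof leaves out the sampling error
of the bootstrap state and the cost of maximizing over starting states, and
each omission makes the statement false (Section~\ref{sec:examples}). We
therefore prove two statements. Theorem~\ref{thm:det} is the implication that
the original argument establishes, with the same right-hand side.
Theorem~\ref{thm:main} is a high-probability bound with the same four terms,
valid for every finite state space and every schedule allowed in the original.
The difference form also gives a short proof of the equivalence theorem, which
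needs no correction.

\section{Related work}

The closest work is that of \citet{romoff}, to whom the algorithm and the form
of the bound are due. They use the signs of the coefficients implicitly, and
they telescope both the variance term and the one-step TD errors. They obtain
the one-step target by subtracting two Bellman equations; \citet{humayoo} does
the same for multi-step targets in an extension to action values. What we add is
to apply the difference form to the \emph{error bounds}, so that bias and
variance are summed together.

The bound is modeled on the analysis of phased $k$-step TD by \citet{kearns}.
For that single-estimator analysis, \citet{pan} have already pointed out that
the randomness of the bootstrap state is neglected, and that TD can have the
same variance as Monte Carlo in the worst case. Our first counterexample makes
their objection explicit for TD($\Delta$).

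Finally, our probabilistic tools are standard. We use the lemma of
\citet{hoeffding}, and we replace a union bound over components by the convexity
argument that underlies the triangle inequality for Orlicz norms.

\section{Background and notation}

Fix a policy in a Markov decision process (MDP) with finite state space $\S$ and
rewards in $[-1,1]$, the normalization used in the original proof. Let $\E_s$
denote expectation over a trajectory $s_0=s,r_0,s_1,r_1,\dots$, and let
$V_\beta(s)=\E_s\sum_{i\ge0}\beta^ir_i$, with $0^0=1$. Fix
\[
0\le\gamma_0\le\dots\le\gamma_Z=\gamma<1,\qquad 1\le k_0\le\dots\le k_Z=k .
\]
Put $W_0=V_{\gamma_0}$ and $W_z=V_{\gamma_z}-V_{\gamma_{z-1}}$ for $z\ge1$.
We write $W=(W_0,\dots,W_Z)$ and $r=(r_0,\dots,r_{k-1})$.

The only outside result in our upper bounds is Hoeffding's lemma
\citep{hoeffding}: if $\bar X$ is the mean of $n$ independent copies of a
variable $X$ that lies in an interval of length $2$, then
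\begin{equation}\label{eq:hoeffding}
\E\, e^{\mu(\bar X-\E X)}\le e^{\mu^2/(2n)}\qquad\text{for all }\mu\in\Real .
\end{equation}

\section{TD($\Delta$)}

\subsection{Phased multi-step TD($\Delta$)}

Given rewards $x=(x_0,\dots,x_{k-1})$ and bootstrap values $w=(w_0,\dots,w_Z)$,
the targets of TD($\Delta$) are
\begin{align*}
G_0(x,w)&=\sum_{i<k_0}\gamma_0^ix_i+\gamma_0^{k_0}w_0,\\
G_z(x,w)&=\sum_{i<k_z}(\gamma_z^i-\gamma_{z-1}^i)x_i
 +(\gamma_z^{k_z}-\gamma_{z-1}^{k_z})\sum_{u<z}w_u+\gamma_z^{k_z}w_z
 \qquad(z\ge1).
\end{align*}
Since $\gamma_z\ge\gamma_{z-1}\ge0$, \emph{each $G_z$ is a linear form with
nonnegative coefficients}. A scalar in the first argument stands for a constant
reward sequence.

In phase $t$ we draw $n$ fresh independent trajectories from every state. With
$\Eh_s$ denoting the average over those that start at $s$, the update and its
errors are
\begin{equation}\label{eq:update}
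\hat W_{z,t}(s)=\Eh_s\,G_z\bigl(r,\hat W_{t-1}(s_{k_z})\bigr),\qquad
\Delta^z_t=\max_s|\hat W_{z,t}(s)-W_z(s)| .
\end{equation}
Here $\hat W_t=(\hat W_{0,t},\dots,\hat W_{Z,t})$, and likewise
$\Delta_t=(\Delta^0_t,\dots,\Delta^Z_t)$.

\subsection{Targets as differences of returns}

Let $R^m_z(x,w)=\sum_{i<m}\gamma_z^ix_i+\gamma_z^m\sum_{u\le z}w_u$ be the
ordinary $m$-step return at discount $\gamma_z$, and let $R^m_{-1}=0$. Comparing
coefficients, and then shifting an index, gives
\begin{equation}\label{eq:diff}
G_z=R^{k_z}_z-R^{k_z}_{z-1},\qquad
\sum_{z=0}^ZG_z=R^k_Z+\sum_{z<Z}\bigl(R^{k_z}_z-R^{k_{z+1}}_z\bigr).
\end{equation}
By the Markov property, $\E_sR^m_z(r,W(s_m))=V_{\gamma_z}(s)$. The first
identity therefore yields
\begin{equation}\label{eq:bellman}
W_z(s)=\E_s\,G_z\bigl(r,W(s_{k_z})\bigr).
\end{equation}
Now define $B(\epsilon,d)=\sum_zG_z(\epsilon,d)$. This is the total value that
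one phase assigns to a single absorbing state with reward $\epsilon$ and previous
estimates $d$. Since
$R^m_z(\epsilon,d)=\epsilon\frac{1-\gamma_z^m}{1-\gamma_z}
+\gamma_z^m\sum_{u\le z}d_u$, the second identity reads
\begin{equation}\label{eq:B}
B(\epsilon,d)=\epsilon\frac{1-\gamma^k}{1-\gamma}
+\underbrace{\epsilon\sum_{z<Z}
 \frac{\gamma_z^{k_{z+1}}-\gamma_z^{k_z}}{1-\gamma_z}}_{\text{variance reduction}}
+\underbrace{\sum_{z<Z}(\gamma_z^{k_z}-\gamma_z^{k_{z+1}})
 \sum_{u\le z}d_u}_{\text{bias introduction}}
+\gamma^k\sum_{z=0}^Zd_z .
\end{equation}

\subsection{TD($\lambda,\Delta$)}

For a feature map $\phi$, write
$e_i(\beta,\theta)=r_i+\beta\langle\theta,\phi(s_{i+1})\rangle
-\langle\theta,\phi(s_i)\rangle$ for the TD error. Along a common trajectory,
linear TD($\lambda$) and TD($\lambda,\Delta$) perform the updates
\[
\theta^\gamma_{t+1}=\theta^\gamma_t
 +\alpha\sum_{i\ge t}(\lambda\gamma)^{i-t}e_i(\gamma,\theta^\gamma_t)\,\phi(s_t),
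\qquad
\theta^z_{t+1}=\theta^z_t
 +\alpha_z\sum_{i\ge t}(\lambda_z\gamma_z)^{i-t}e^z_i\,\phi(s_t),
\]
which are defined whenever the series converge. Here
$e^0_i=e_i(\gamma_0,\theta^0_t)$, and for $z\ge1$,
\[
e^z_i=(\gamma_z-\gamma_{z-1})\sum_{u<z}\langle\theta^u_t,\phi(s_{i+1})\rangle
+\gamma_z\langle\theta^z_t,\phi(s_{i+1})\rangle
-\langle\theta^z_t,\phi(s_i)\rangle .
\]

\section{Analysis}

We first treat matched parameters, where the telescoping leaves no remainder,
and then unequal backup lengths.

\subsection{Equivalence settings}

\begin{theorem}[\citealp{romoff}, Theorem 1]\label{thm:equiv}
Suppose that $\alpha_z=\alpha$ and $\lambda_z\gamma_z=\lambda\gamma$ for every
$z$, and that $\sum_z\theta^z_0=\theta^\gamma_0$. Then
$\sum_z\theta^z_t=\theta^\gamma_t$ for every $t$.
(See Appendix~\ref{app:equiv}.)
\end{theorem}

\subsection{Error bounds for unequal $k_z$ values}

In view of \eqref{eq:B}, Theorem~4 of \citet{romoff} asserts that for
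$0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:printed}
\sum_{z=0}^Z\Delta^z_t\le B(\epsilon_0,\Delta_{t-1}),\qquad
\epsilon_0=\sqrt{\frac{2\log(2k/\delta)}{n}} .
\end{equation}
Its deterministic content is the following.

\begin{theorem}\label{thm:det}
Suppose that for all states $s$, all $i<k$ and all $u\le z\le Z$,
\[
\text{(a)}\quad|\Eh_sr_i-\E_sr_i|\le\epsilon,\qquad\qquad
\text{(b)}\quad|\Eh_s\hat W_{u,t-1}(s_{k_z})-\E_sW_u(s_{k_z})|\le d_u .
\]
Then $\sum_z\Delta^z_t\le B(\epsilon,d)$. In particular, if (a) and (b) hold
with $\epsilon=\epsilon_0$ and $d=\Delta_{t-1}$, then \eqref{eq:printed} holds.
(See Appendix~\ref{app:det}.)
\end{theorem}

The original proof rests on these two premises. It obtains (a) with
$\epsilon=\epsilon_0$ from Hoeffding's inequality and a union bound over $i$,
which covers only one starting state. It takes (b) with $d=\Delta_{t-1}$ for
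granted, although the left side of (b) also contains the sampling error of
$W_u(s_{k_z})$.

To account for this error, let $c=(c_0,\dots,c_Z)$ be such that, for each
starting state $s$ and each $z$, the variable $W_u(s_{k_z})$ lies almost surely
in an interval of length $2c_u$. The interval may depend on $s$ and $z$. If state
transitions under the policy are deterministic, we may take $c=0$. In every MDP
we may take $c=h$, where
\[
h_0=\frac1{1-\gamma_0},\qquad
h_u=\frac1{1-\gamma_u}-\frac1{1-\gamma_{u-1}}\quad(u\ge1),
\]
because $|W_0|\le h_0$ and
$|W_u|\le\sum_{i\ge0}(\gamma_u^i-\gamma_{u-1}^i)=h_u$.

\begin{theorem}\label{thm:main}
Let $0<\delta<1$ and $\epsilon=\sqrt{2\log(2|\S|/\delta)/n}$. In each phase $t$,
with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\sum_{z=0}^Z\Delta^z_t\le B(\epsilon,\ \Delta_{t-1}+\epsilon c).
\end{equation}
For $c=h$, the right-hand side equals
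$\frac{\epsilon}{1-\gamma}+B(0,\Delta_{t-1})$.
(See Appendix~\ref{app:main}.)
\end{theorem}

There are two changes from \eqref{eq:printed}: the logarithm contains $|\S|$ in
place of $k$, and the previous errors are increased by $\epsilon c$. When $c=0$
and $|\S|\le k$, Theorem~\ref{thm:main} implies \eqref{eq:printed} as printed,
since $B$ is increasing in $\epsilon$. In general, linearity shows that the
right-hand side of \eqref{eq:main} is $B(\kappa\epsilon,\Delta_{t-1})$ with
$\kappa=B(1,c)/B(1,0)$. So the printed inequality holds in every finite MDP once
$\epsilon_0$ is replaced by $\kappa\epsilon$.

\section{Examples}\label{sec:examples}

\subsection{A random bootstrap state}

Take three states $o,+,-$. State $o$ pays $0$ and moves to $+$ or $-$ with equal
probability. The states $\pm$ are absorbing and pay $\pm1$ at each step. Then
$W(o)=0$. Suppose that the previous estimates are exact, so that
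$\Delta_{t-1}=0$ and the new estimates at $\pm$ are also exact. On a trajectory
from $o$ with sign $\sigma$, we have
$R^m_z(r,W(s_m))=\sigma\gamma_z/(1-\gamma_z)$ for every $m\ge1$. If $\bar\sigma$
is the mean of the $n$ sampled signs, \eqref{eq:diff} gives
\begin{equation}\label{eq:fork}
\sum_z\Delta^z_t=|\bar\sigma|\,\frac{\gamma}{1-\gamma},
\end{equation}
whatever the backup lengths. For odd $n$ we have $|\bar\sigma|\ge1/n$, while
$B(\epsilon_0,0)\le k\epsilon_0$ by \eqref{eq:B}. Thus \eqref{eq:printed} fails
\emph{with probability one} once $\gamma/(1-\gamma)>nk\epsilon_0$. Inserting
$|\S|=3$ in the logarithm only changes this threshold.

The failure also occurs with zero initialization. Take $Z=0$, $k=1$, $n=2$,
$\gamma=0.9$ and $\delta=0.1$. After phase $t\ge1$, the estimates are
$\pm10(1-\gamma^t)$ at $\pm$ and $(9-10\gamma^t)\bar\sigma_t$ at $o$. For
$t\ge2$, the event $\{\bar\sigma_{t-1}=0,\ |\bar\sigma_t|=1\}$ has probability
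$1/4>\delta$. On this event \eqref{eq:printed} would give
$9-10\gamma^t\le\sqrt{\log20}+10\gamma^t$, which is false for every $t\ge10$.

\subsection{Many starting states}

Take $N$ absorbing states, each with two equally likely actions that pay $\pm1$.
Then $W=0$, we may take $c=0$, and zero initialization is exact. With probability
$1-(1-2^{-nk})^N$, all $nk$ rewards sampled from some state in the first phase
equal $+1$. In that case $\sum_z\Delta^z_1\ge B(1,0)$, which exceeds
$B(\epsilon_0,0)$ if $n>2\log(2k/\delta)$. The probability tends to one as
$N\to\infty$, so dependence on $|\S|$ is needed even when $c=0$.

\subsection{Sharpness}\label{sec:sharp}

In the first example, with exact previous estimates, replace $o$ by $N$ copies.
Then \eqref{eq:fork} holds with $|\bar\sigma|$ replaced by the maximum $M$ of $N$
independent copies of $|\bar\sigma|$. Fix $\delta$ and $0<a<1$, and let
$\epsilon$ be as in Theorem~\ref{thm:main}. By the central limit theorem,
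$\Pr(M\le a\epsilon)\to(1-p_N)^N$ as $n\to\infty$, where
\[
p_N=\Pr\Bigl(|\mathcal N(0,1)|>a\sqrt{2\log(2(N+2)/\delta)}\Bigr)
=N^{-a^2+o(1)} .
\]
This limit tends to zero as $N\to\infty$. Hence, for every schedule, the term
$\epsilon/(1-\gamma)$ in Theorem~\ref{thm:main} cannot be multiplied by any
constant smaller than $\gamma$.

\section{Discussion}

The four-term bound records two facts about the targets: their coefficients are
nonnegative, and they are differences of ordinary returns.

\textbf{When the variance reduction survives:}
Put $C_z=\sum_{u\le z}c_u$. By \eqref{eq:B}, the coefficient of $\epsilon$ in
\eqref{eq:main} is
\[
\frac{1-\gamma^k}{1-\gamma}+\gamma^kC_Z
-\sum_{z<Z}(\gamma_z^{k_z}-\gamma_z^{k_{z+1}})
 \Bigl(\frac1{1-\gamma_z}-C_z\Bigr).
\]
The reduction that \citet{romoff} attribute to time-scale $z$ is thus multiplied
by $1-(1-\gamma_z)C_z$. It is intact for deterministic transitions and vanishes
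in the worst case $c=h$. By Section~\ref{sec:sharp}, this loss is a property of
the algorithm.

\textbf{Other extensions:}
The proofs of Theorems~\ref{thm:det} and~\ref{thm:main} use the ordering of the
discounts but not that of the backup lengths. The latter only fixes the signs of
the two middle terms of \eqref{eq:B}. The case $Z=0$ of Theorem~\ref{thm:main}
is a corrected bound for ordinary phased $k$-step TD.

\appendix

\section{Proofs}

\subsection{Equivalence with TD($\lambda$): Theorem~\ref{thm:equiv}}
\label{app:equiv}

Put $\Theta^z_t=\sum_{u\le z}\theta^u_t$. For $z\ge1$ we have
$e^z_i=e_i(\gamma_z,\Theta^z_t)-e_i(\gamma_{z-1},\Theta^{z-1}_t)$, so
$\sum_ze^z_i=e_i(\gamma,\Theta^Z_t)$. Adding the component updates shows that
$\Theta^Z_t$ obeys the same recursion as $\theta^\gamma_t$, from the same initial
value. \qed

\subsection{The printed inequality from its premises: Theorem~\ref{thm:det}}
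\label{app:det}

Subtract \eqref{eq:bellman} from \eqref{eq:update}. Since $G_z$ is linear with
nonnegative coefficients, (a) and (b) give
\[
|\hat W_{z,t}(s)-W_z(s)|
=\Bigl|G_z\bigl(\Eh_sr-\E_sr,\ \Eh_s\hat W_{t-1}(s_{k_z})-\E_sW(s_{k_z})\bigr)\Bigr|
\le G_z(\epsilon,d).
\]
Maximize over $s$ and sum over $z$. \qed

\subsection{The bound for every finite MDP: Theorem~\ref{thm:main}}
\label{app:main}

Let $Y_z=G_z(r,W(s_{k_z}))$ and $\xi_z=\max_s|\Eh_sY_z-\E_sY_z|$. The
coefficients of $G_z$ are nonnegative, so replacing $\hat W_{t-1}$ by $W$ in
\eqref{eq:update} changes the target by at most $G_z(0,\Delta_{t-1})$. Together
with \eqref{eq:bellman}, this gives
\[
\Delta^z_t\le\xi_z+G_z(0,\Delta_{t-1}).
\]
Put $g_z=G_z(1,c)$ and $g=\sum_zg_z=B(1,c)\ge1$. By linearity of $B$, it remains
to show that $\sum_z\xi_z\le\epsilon g$ with probability at least $1-\delta$.

From each starting state, $Y_z$ lies in an interval of length $2g_z$, again by
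nonnegativity. If $g_z=0$, then $\xi_z=0$ and we omit $z$. Otherwise, bounding a
maximum over states and signs by a sum, \eqref{eq:hoeffding} gives
$\E e^{\mu\xi_z/g_z}\le2|\S|e^{\mu^2/(2n)}$ for $\mu>0$. Take $\mu=n\epsilon$.
By Markov's inequality and convexity of the exponential,
\[
\Pr\Bigl(\sum_z\xi_z>\epsilon g\Bigr)
\le e^{-\mu\epsilon}\sum_z\frac{g_z}{g}\,\E e^{\mu\xi_z/g_z}
\le2|\S|e^{-n\epsilon^2/2}=\delta .
\]
This proves \eqref{eq:main}. For the last assertion,
$R^m_z(1,h)=1/(1-\gamma_z)$ for every $m$, so $B(1,h)=1/(1-\gamma)$ by
\eqref{eq:diff}. \qed

\end{document}
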